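# The Quadratic Test for Multipoint Methods in Banach Spaces: A Failure Law for Generic Equations and Convergence near Folds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iterative methods for systems are often selected by their dynamics on one scalar quadratic polynomial. We determine what this test says about Banach space equations with Hölder continuous second derivative, for affine invariant multipoint methods built from $F$, $F'$ and integral divided differences. First, take a continuation step of size $\varepsilon$ from a random point of a finite-dimensional family. Under Fredholm and generic transversality hypotheses, the probability that the method needs more than $N$ steps to settle is $(\mathscr A_N\Gamma+o(1))\varepsilon^{d/2}$, with $d=1$ over $\mathbb R$ and $d=2$ over $\mathbb C$. The factor $\Gamma$ does not depend on the method, and $\mathscr A_N$ is an explicit integral over its dynamical plane. Second, suppose that the method has a finite nonzero linear rate $m$ at a double root. Near any fold, it converges with high probability, from a distance independent of the condition number and after logarithmically many preliminary steps, if and only if it converges almost everywhere on the quadratic and $|m|<1$. We apply both results to the fifth and sixth order family of Behl and Martínez.

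**Keywords:** Banach spaces; local convergence; divided difference; fold; complex dynamics

## 1. Introduction

Let $X$ and $Y$ be Banach spaces over $\mathbb K=\mathbb R$ or $\mathbb C$, and let $\mathscr D\subseteq X$ be open and convex. We consider the equation

$$F(x)=0,\qquad F:\mathscr D\to Y. \tag{1}$$

Behl and Martínez [1] proposed to solve it by

$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\alpha F'(x_n)^{-1}(F(x_n)+F(y_n))-(1-\alpha)[y_n,x_n;F]^{-1}F(x_n),\\
x_{n+1}&=z_n-[y_n,z_n;F]^{-1}F(z_n).
\end{aligned}\tag{2}$$

The order is five, and six for $\alpha=-1$. We always take $[x,y;F]=\int_0^1F'(y+s(x-y))\,ds$.

Argyros, Sharma, Argyros, Parhi and Sunanda [2] studied (2) in two ways. They found a convergence ball around a simple solution $x_*$ in a Banach space. They also drew parameter planes and dynamical planes for scalar quadratics, and recommended values of $\alpha$ on that basis. This way of choosing methods is widespread [3–6]. Its relevance to other equations is supported by experiments, but we know of no theorem that establishes it.

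The ball in [2] exists for every $\alpha$, and it shrinks as $\|F'(x_*)^{-1}\|$ grows. It therefore cannot detect the anomalies seen in the pictures. For example, take $\alpha=-405/8$ and $F(t)=t^2-1$. From $x_0=3$ we get $y_0=5/3$, $z_0=-3$ and $x_1=3$, and this false solution is attracting. We shall see that it reappears near every fold of every operator considered here. Our results are as follows.

- **A failure law (Theorem 1).** For a small continuation step on a generic problem, the leading term of the probability of slow convergence is a product of two factors. One depends only on the problem, and the other only on the dynamical plane. Two methods therefore have the same limiting ratio of these probabilities on all such problems for which the first factor is nonzero.
- **A radius independent of the condition number (Theorem 2).** For methods with a finite nonzero rate at a double root, the dynamics on the quadratic decides exactly whether such a radius exists near a fold. The radius is probabilistic, and we do not compute its size.
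- **Consequences for (2) (Section 3).** The members $\alpha=-1,0,1$ have such a radius. Over $\mathbb C$, the coefficient $\mathscr A_N$ decays exponentially faster for $\alpha=0$ than for $\alpha=-1$, which has the highest order, or for $\alpha=1$, which has the largest radii in the tables of [2].

The closest earlier work concerns Newton's method. Reddien [7] and Griewank [8] described its domains of convergence at singular roots, and Decker and Kelley [9] obtained enlarged domains at nearly singular roots. Badly conditioned zeros are studied in [10], and methods designed for exactly singular zeros in [11,12]. We borrow the reduction to leading homogeneous terms from this literature. Measuring difficulty by the volume of a tube around the singular problems is the approach of Demmel [13]. The new element is an exact transfer of the global scalar dynamics, for a whole class of methods, with a converse.

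Section 2 contains the convergence theorems. Section 3 treats the dynamics of (2), and Section 4 gives examples.

## 2. Convergence

Throughout, $X$ is separable and $F$ is twice Fréchet differentiable over $\mathbb K$, with $F''$ locally Hölder continuous of exponent $\gamma\in(0,1]$. Put $d=\dim_{\mathbb R}\mathbb K$. We write $S(x,r)$ for an open ball and $dt$ for Lebesgue measure on $\mathbb K$.

### 2.1. Methods and the Quadratic Test

**Definition 1.** A *multipoint method* $\mathscr M$ is a finite list of instructions, independent of $X$, $Y$ and $F$. Starting from a point $x$, it computes points and vectors in $X$, residuals in $Y$, and operators in $\mathscr L(X,Y)$. An instruction may:

1. subtract two points, add a vector to a point, or form a linear combination with constant coefficients of vectors, of residuals, or of operators;
2. evaluate $F(u)$, $F'(u)$ or $[u,u';F]$ at points already computed;
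3. form $Ah$, $A^{-1}y$ or $AB^{-1}C$ from operators $A,B,C$, a vector $h$ and a residual $y$.

The last point is $\mathscr M_F(x)$. It is undefined if an evaluation falls outside $\mathscr D$ or an inverse does not exist. We require that, for $F(t)=t$ on $\mathbb K$, the method is defined and returns $0$.

The class contains the methods of Newton, Traub, Ostrowski and Jarratt, and every member of (2). Every such method is *affine invariant*: if $P$ is an affine isomorphism and $L$ a linear one, then $\mathscr M_{L\circ F\circ P}=P^{-1}\circ\mathscr M_F\circ P$.

**Definition 2.** The *settling time* $T(F,x_0)$ is the least $N\ge0$ such that all iterates $x_n$ are defined, converge to a zero $\bar x$ of $F$, and satisfy

$$\|x_{n+1}-\bar x\|\le\tfrac12\|x_n-\bar x\|\qquad(n\ge N).$$

It is $\infty$ if there is no such $N$.

Let $q(t)=t^2-1$. By Lemma 2 below, $R=\mathscr M_q$ is a rational function with superattracting fixed points $\pm1$. It is odd by affine invariance. Put

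$$B_N=\{t\in\mathbb K:T(q,t)>N\},\qquad B_\infty=\{t\in\mathbb K:T(q,t)=\infty\}.$$

**Definition 3.** The method *passes the quadratic test* if $B_\infty$ has measure zero. A *strange cycle* is an attracting cycle of $R$ in $\mathbb K\setminus\{\pm1\}$ at whose points the method is defined. For $0\le N\le\infty$, set

$$\mathscr A_N=\int_{B_N}\frac{dt}{|1-t^2|^3}\quad(\mathbb K=\mathbb C),\qquad
\mathscr A_N=1+\frac12\int_{B_N}\frac{dt}{|1-t^2|^{3/2}}\quad(\mathbb K=\mathbb R).\tag{3}$$

Since $B_0$ avoids neighborhoods of $\pm1$, these numbers are finite and decrease to $\mathscr A_\infty$. In the usual coordinate $\zeta=(t-1)/(t+1)$, the complex integral is the area of $B_N$ with weight $|1-\zeta|^2/(16|\zeta|^3)$. The term $1$ in the real case will account for equations that have no nearby solution.

**Definition 4.** A point $\hat x$ is a *fold* if $\ker F'(\hat x)=\mathbb Ke$, the range of $F'(\hat x)$ is $\ker\varphi$ for some $\varphi\in Y^*$, and $a=\frac12\varphi(F''(\hat x)(e,e))\ne0$.

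### 2.2. Auxiliary Results

**Lemma 1.** *Let $Q$ be a polynomial map of degree at most two, and let $\mathscr M_Q(x)$ be defined. Suppose that the coefficients of $Q$, and all points and inverses in this computation, have norm at most $\Lambda$. There are $\eta_0,C>0$, depending only on $\mathscr M$ and $\Lambda$, such that*

$$\|G-Q\|_{C^1(S(0,\Lambda+1))}+\|x'-x\|\le\eta\le\eta_0$$

*implies that $\mathscr M_G(x')$ is defined and $\|\mathscr M_G(x')-\mathscr M_Q(x)\|\le C\eta$. If $G\to Q$ in $C^2$ on this ball, then $\mathscr M_G\to\mathscr M_Q$ in $C^1$ near $x$.*

**Proof.** By induction over the instructions, corresponding quantities in the two computations differ by $O(\eta)$. For evaluations, use that $Q$ and $Q'$ are Lipschitz on the ball. For inverses, use the Banach perturbation lemma. The same induction, applied to derivatives with respect to $x$, proves the last assertion. ∎

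The next lemma is a qualitative form of [2, Theorem 1], valid for every method.

**Lemma 2.** *There are $c_0,\Lambda_0,C>0$, depending only on $\mathscr M$, with the following property. Suppose that $G(\bar x)=0$ and $\|G'(\bar x)^{-1}G'(u)-I\|\le\eta\le c_0$ on $S(\bar x,\Lambda_0r)$. Then*

$$\|\mathscr M_G(x)-\bar x\|\le C\eta\|x-\bar x\|\le\tfrac12\|x-\bar x\|\qquad(\|x-\bar x\|\le r).$$

**Proof.** For the identity of $X$, every operator computed is a multiple of $I$, and every point is a multiple of $x$. The multiples are those of the scalar computation, so the method is defined and returns $0$. For $s=\|x-\bar x\|>0$, apply Lemma 1 with $Q=I$ to the map $h\mapsto s^{-1}G'(\bar x)^{-1}G(\bar x+sh)$. For $x=\bar x$, all points equal $\bar x$ and the operators are the same multiples of $G'(\bar x)$. ∎

Let $b(v)=b(v,v)$ be a bounded quadratic form on a Banach space $V$. Our model is

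$$Q_\lambda(t,v)=(t^2+b(v)-\lambda,\ v),\qquad (t,v)\in\mathbb K\times V.\tag{4}$$

**Lemma 3.** *There are a rational function $\Phi(t,\beta,\lambda)$ and a finite list of rational functions, called pivots, which depend only on $\mathscr M$ and have the following properties. The step $\mathscr M_{Q_\lambda}(t,v)$ is defined exactly when the successive pivots are nonzero at $(t,b(v),\lambda)$, and then*

$$\mathscr M_{Q_\lambda}(t,v)=(\Phi(t,b(v),\lambda),\ 0).\tag{5}$$

*For $\beta=0$, they are the divisors and the output of the scalar method for $t^2-\lambda$. They are homogeneous when $t,\beta,\lambda$ have weights $1,2,2$, and $\Phi$ has weight $1$.*

**Proof.** By induction, every point, vector and residual has the form $(r,cv)$, and every operator has the form

$$(h,w)\mapsto(rh+r'b(v,w),\ cw).$$

Here $r,r'$ are homogeneous rational functions of $(t,b(v),\lambda)$, and $c$ is the constant in the corresponding computation for the identity. These forms are preserved by all instructions. An operator that must be inverted has $c\ne0$, so it is invertible exactly when its entry $r$ is nonzero. These entries are the pivots. The output has $c=0$. Setting $v=0$ gives the scalar computation. ∎

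Since $R$ is not constant, only countably many complex $t$ have an orbit that becomes undefined. The equations $|R(t)\mp1|=\frac12|t\mp1|$ define null subsets of $\mathbb K$, because $(R(t)\mp1)/(t\mp1)$ are nonconstant rational functions. Hence, for almost every $t\in\mathbb K$, the orbit is defined forever and no error is exactly halved.

**Lemma 4.** *Let $\lambda\ne0$, let $G_j\to Q_\lambda$ in $C^2$ on every bounded set, and let $h_j\to h$. Suppose that the orbit of $h$ under $\mathscr M_{Q_\lambda}$ is defined forever. Put $T_j=T(G_j,h_j)$ and $T=T(Q_\lambda,h)$.*

*(a) $\liminf T_j\ge T$.*

*(b) If $T<\infty$, then $\limsup T_j<\infty$. If, in addition, no nonzero error along the orbit of $h$ is exactly halved, then $T_j=T$ for large $j$.*

*(c) If the orbit of $h$ tends to a rescaled strange cycle, then, for large $j$, the orbit of $h_j$ tends to a nearby attracting cycle of the same period that contains no zero of $G_j$.*

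**Proof.** Denote the orbits by $x_{j,n}$ and $x_n$. By Lemma 1, $x_{j,n}\to x_n$ for each $n$.

(a) Suppose that $T_j\le N$ along a subsequence, with limiting zeros $\bar x_j$. For $n\ge N$,

$$\|x_{j,n}-\bar x_j\|\le2^{N+1-n}\|x_{j,N+1}-x_{j,N}\|\le C2^{-n}.$$

Thus $x_n$ converges to some $\bar x$, and $\bar x_j\to\bar x$. Hence $Q_\lambda(\bar x)=0$, and the halving inequalities pass to the limit. So $T\le N$.

(b) The derivative of $Q_\lambda$ is invertible at $\bar x=\lim x_n$. Hence $G_j$ has a zero $\bar x_j\to\bar x$, and Lemma 2 applies there with a radius independent of $j$. For large $j$, the orbit enters this ball by a fixed time. Before that time there are only finitely many inequalities to compare, and strict ones persist.

(c) Let $p$ be the period. By (5), the derivative of $\mathscr M_{Q_\lambda}^p$ at a point of the cycle has range in $\mathbb K\times\{0\}$. Its spectral radius is the modulus of the scalar multiplier, which is less than one. In an equivalent norm, $\mathscr M_{Q_\lambda}^p$ is therefore a contraction of a small closed ball into its interior. By Lemma 1, so is $\mathscr M_{G_j}^p$ for large $j$. The resulting cycles tend to the original one, on which $Q_\lambda\ne0$. ∎

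In particular, $\mathscr A_N>0$ for finite $N$. Over $\mathbb C$, apply (a) at a point of the Julia set whose orbit is defined.

We now show that (4) is the limit of $F$ at any fold $\hat x$. Put

$$t(h)=\frac{\varphi(F''(\hat x)(e,h))}{2a},\qquad V=\ker t,\qquad b(v)=\frac{\varphi(F''(\hat x)(v,v))}{2a}.$$

Identify $te+v$ with $(t,v)$, keeping the norm of $X$. Let $\Pi$ be a bounded projection onto $\ker\varphi$, and set

$$Ly=\big(\varphi(y)/a,\ (F'(\hat x)|_V)^{-1}\Pi y\big),\qquad H(h)=L(F(\hat x+h)-F(\hat x)).$$

We call these *normal coordinates*. In them, $H'(0)(t,v)=(0,v)$, and the first component of $H$ has quadratic part $t^2+b(v)$. For any map $H=(H_1,H_2)$ and $r\in\mathbb K\setminus\{0\}$, write

$$H^r(h)=\big(r^{-2}H_1(rh),\ r^{-1}H_2(rh)\big).$$

This rescaling divides the iterates by $r$ and preserves settling times. By Taylor's formula, on every fixed ball,

$$\|H^r-Q_0\|_{C^2}=O(|r|^\gamma)\qquad(r\to0).\tag{6}$$

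### 2.3. The Failure Law

Let $\Omega\subseteq\mathbb K^p$ be open, and let $\psi:\Omega\to\mathscr D$ be continuously differentiable over $\mathbb K$. Put $A(\theta)=F'(\psi(\theta))$. We use the following hypotheses.

**(H₁)** Every $A(\theta)$ is Fredholm of index zero.

**(H₂)** For every $\theta$, each linear map $\ker A(\theta)\to\operatorname{coker}A(\theta)$ is induced by $A'(\theta)u$ for some $u\in\mathbb K^p$.

**(H₃)** The point $\psi(\theta)$ is a fold for almost every $\theta$ in $\Sigma=\{\theta:\dim\ker A(\theta)=1\}$.

By (H₂), $\Sigma$ is a hypersurface over $\mathbb K$. It carries its Euclidean surface measure $d\Sigma$, which is counting measure when $p=1$. If $X=Y=\mathbb K^p$ and $\psi$ is the identity, parametric transversality [14] shows that the hypotheses hold for almost every polynomial map of a given degree at least two.

Fix $g\in Y\setminus\{0\}$. Draw $\theta$ from a continuous density $f$ with compact support in $\Omega$, and choose a sign by an independent fair toss. Starting at $x_0=\psi(\theta)$, apply the method to

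$$F(x)-F(x_0)\mp\varepsilon g=0.\tag{7}$$

This is one step of parameter continuation. Denote its settling time by $T_\varepsilon$. With $e$, $\varphi$ and $F''$ taken at $\psi(\theta)$, define

$$\Gamma=\int_\Sigma\frac{\big(2\,|\varphi(g)|\,|\varphi(F''(e,e))|\big)^{d/2}}{\|\varphi(F''(e,\psi'(\theta)\,\cdot\,))\|^{d}}\ f(\theta)\,d\Sigma(\theta).\tag{8}$$

The denominator uses the Euclidean norm of a linear form on $\mathbb K^p$. The integrand does not depend on the normalization of $e$ and $\varphi$, nor on the method.

**Theorem 1.** *Assume (H₁)–(H₃). Then $\Gamma<\infty$, and for every multipoint method and every finite $N$,*

$$\lim_{\varepsilon\to0^+}\varepsilon^{-d/2}\,\mathbb P(T_\varepsilon>N)=\mathscr A_N\,\Gamma.\tag{9}$$

*If $\mathbb K=\mathbb C$ and almost every point of $B_\infty$ is attracted to a strange cycle, then also*

$$\mathbb P(T_\varepsilon=\infty)=(\mathscr A_\infty\Gamma+o(1))\,\varepsilon.\tag{10}$$

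*In particular, over $\mathbb C$, a method that passes the quadratic test fails with probability $o(\varepsilon)$.*

**Proof.** Put $\sigma(\theta)=\|A(\theta)^{-1}\|^{-1}$, with $\sigma=0$ at singular points.

*Step 1. Slow convergence occurs only where $\sigma=O(\sqrt\varepsilon)$.* Let $G$ be the left side of (7), and suppose that $\sigma\ge C_0\sqrt\varepsilon$. Put $r=\varepsilon\|g\|/\sigma$ and $\tilde G(h)=r^{-1}A(\theta)^{-1}G(x_0+rh)$. On any fixed ball, for small $\varepsilon$ and uniformly on $\operatorname{supp}f$,

$$\|\tilde G(0)\|\le1,\qquad\|\tilde G'(h)-I\|\le C\varepsilon\sigma^{-2}\|h\|.$$

If $C_0$ is large, the contraction principle gives a zero of $\tilde G$ in $S(0,2)$, and Lemma 2 gives $T_\varepsilon=0$.

*Step 2. Singular points other than folds are negligible.* Let $Z$ be the compact set of $\theta\in\operatorname{supp}f$ for which $\psi(\theta)$ is singular and is not a fold. We claim that $\{\sigma\le r\}\cap\operatorname{supp}f$ has volume $O(r^d)$. We also claim that, for every $\kappa>0$, there is an open $U\supseteq Z$ with

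$$\limsup_{r\to0}r^{-d}\operatorname{vol}\{\theta\in U:\sigma(\theta)\le r\}\le\kappa.\tag{11}$$

Near a point with kernel of dimension $k\ge1$, split off the invertible block of $A$, and let $M(\theta)$ be the $k\times k$ Schur complement. Then $\sigma$ is comparable to the least singular value $s_k(M)$. By (H₂), the entries of $M$ form part of a $C^1$ coordinate system. If $s_k(M)\le r$, some column lies within $\sqrt k\,r$ of the span of the others. Fubini's theorem and a finite covering give the first claim.

Suppose also that $k\ge2$ and $s_{k-1}(M)<\delta$. Then the other $k-1$ columns form a matrix whose least singular value is below $\delta$. Within a bounded set, such matrices have volume tending to zero with $\delta$. This proves (11) for a neighborhood of the points with kernel of dimension at least two.

The rest of $Z$ is a compact null subset of $\Sigma$, by (H₃). There $M$ is a scalar coordinate transverse to $\Sigma$. Cover this set by products of the $M$-direction with open subsets of $\Sigma$ of small total measure. This proves (11).

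*Step 3. The contribution of folds.* Write $f=f_1+f_2$ with continuous nonnegative terms, where $f_1$ vanishes near $Z$ and $f_2$ is supported in $U$. By Step 1 and a partition of unity, we may treat $f_1$ in charts

$$\theta=\theta^\circ+\sqrt\varepsilon\,u\,\mathbf n,\qquad\theta^\circ\in\Sigma,\quad u\in\mathbb K.$$

Here $\psi(\theta^\circ)$ is a fold and $\mathbf n$ is a fixed transverse vector. By Step 1, only a fixed bounded set of $u$ contributes.

Fix $\theta^\circ$, $u$ and the sign, and use normal coordinates at $\psi(\theta^\circ)$. Write $u\,\psi'(\theta^\circ)\mathbf n=(\tau,\nu)$ and $\ell=\pm\varphi(g)/a$. After rescaling by $\sqrt\varepsilon$, the starting point tends to $(\tau,\nu)$. By (6), the operator in (7) tends to

$$(t,v)\mapsto\big(t^2+b(v)-\tau^2-b(\nu)-\ell,\ v-\nu\big).$$

Translate $v$ by $\nu$, and subtract from the first component the form $2b(\nu,\cdot)$ applied to the second. The limit becomes $Q_{\tau^2+\ell}$, with starting point $(\tau,0)$. By Lemmas 3 and 4, for almost every $u$, the indicator of $\{T_\varepsilon>N\}$ tends to the indicator of

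$$T(t^2-\tau^2-\ell,\ \tau)>N.\tag{12}$$

We compute the measure of the set of $\tau$ in (12). It is zero if $\ell=0$. Otherwise, scaling extracts a factor $|\ell|^{d/2}$ and leaves $|\ell|=1$. The starting point for $q$ is $t=\tau/\sqrt{\tau^2+\ell}$. This gives a bijection between pairs $\pm\tau$ and pairs $\pm t$, up to finitely many points, with

$$|d\tau/dt|=|1-t^2|^{-3/2}.$$

Over $\mathbb C$, the measure is therefore $|\ell|\mathscr A_N$. Over $\mathbb R$, the case $\ell=1$ covers $|t|<1$. The case $\ell=-1$ covers $|t|>1$, together with the interval $|\tau|<1$, where there is no root. Averaging over the sign gives $|\ell|^{1/2}\mathscr A_N$.

The tangent space of $\Sigma$ is the kernel of the form $t\circ\psi'(\theta^\circ)$. Hence the volume element is

$$(1+o(1))\,\varepsilon^{d/2}\,\|t\circ\psi'(\theta^\circ)\|^{-d}\,d\tau\,d\Sigma(\theta^\circ).$$

The product $|\ell|^{d/2}\|t\circ\psi'\|^{-d}$ is the fraction in (8). By dominated convergence, $f_1$ contributes $\mathscr A_N\Gamma_1$ to the limit in (9), where $\Gamma_1$ is (8) with $f_1$ in place of $f$.

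*Step 4. Conclusion.* Steps 1 and 2 bound $\mathscr A_N\Gamma_1$ independently of $U$. Since $\mathscr A_N>0$, letting $U$ shrink to $Z$ shows that $\Gamma<\infty$ and $\Gamma_1\to\Gamma$. By (11), the contribution of $f_2$ is $O(\kappa)$. This proves (9).

Under the additional hypothesis, parts (b) and (c) of Lemma 4 give almost everywhere convergence of the indicator of $\{T_\varepsilon=\infty\}$. The same argument proves (10). ∎

### 2.4. A Radius Independent of the Condition Number

Let $\hat x$ be a fold. Method (2) is undefined at $\hat x$, so no convergence ball around a nearby solution can reach that point. A radius that does not shrink must allow exceptional starting points. We therefore start at $x_*+\rho\xi$, where the random vector $\xi$ satisfies the following hypothesis.

**(H₄)** In normal coordinates at $\hat x$, the law of $\xi=(\xi_t,\xi_v)$ has a density with respect to $dt\otimes\pi(dv)$, where $\pi$ is a probability measure whose support contains $0$. This density is positive near the origin.

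In finite dimension, any Lebesgue density that is positive near the origin will do.

**Definition 5.** The method is *reliable at $\hat x$* if, for every $\kappa>0$, there are $r,D>0$ such that

$$\mathbb P\Big(T\big(F-F(x_*),\,x_*+\rho\xi\big)\le D\big(1+\log^+(\rho\|F'(x_*)^{-1}\|)\big)\Big)\ge1-\kappa\tag{13}$$

for all $0<\rho<r$ and all $x_*\in S(\hat x,r)$ with $F'(x_*)$ invertible.

Thus $r$ is independent of $\|F'(x_*)^{-1}\|$. The limit need not be $x_*$, since the equation has a second solution nearby.

**Theorem 2.** *Let $\mathscr M$ be a multipoint method, let $\hat x$ be a fold of $F$, and assume (H₄).*

*(a) If $\mathscr M$ is reliable at $\hat x$, it passes the quadratic test.*

*(b) Suppose that, for the scalar map $t^2$ and $t\ne0$, the method is defined and returns $mt$, with $m\ne0$. Then it is reliable at $\hat x$ if and only if it passes the quadratic test and $|m|<1$. In that case, the bound in (13) can be replaced by*

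$$D+\frac{\log^+(\rho\|F'(x_*)^{-1}\|)}{\log(1/|m|)}.\tag{14}$$

*(c) Suppose that $R$ has a strange cycle. For every $x_*$ sufficiently near $\hat x$ with $F'(x_*)$ invertible, the method for $F(x)=F(x_*)$ has an attracting cycle of the same period. This cycle contains no solution and lies within $O(\|F'(x_*)^{-1}\|^{-1})$ of $x_*$.*

Under the hypothesis of (b), reliability at one fold thus implies reliability at every fold, in every space over the same field.

**Proof.** Use normal coordinates at $\hat x=0$. The Schur complement of the $V$-block of $F'(x)$ is a $C^1$ scalar function whose derivative at $0$ is $(t,v)\mapsto2t$. By the implicit function theorem, each $x_*$ near $0$ can be written as $x^\circ+(\delta,0)$, where $x^\circ$ is a fold. Moreover, $\|F'(x_*)^{-1}\|$ is comparable to $1/|\delta|$.

Block elimination and completion of the square give normal coordinates at $x^\circ$ on the same space $\mathbb K\times V$. As $x_*\to0$, their linear parts tend to the identity, and their quadratic form $b^\circ$ tends to $b$. Estimate (6) is uniform in $x^\circ$.

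In these coordinates, the equation is $G(h)=H(h)-H(h_*)=0$, where $h_*/\delta\to(1,0)$. Let $Q_0^\circ$ be the model with form $b^\circ$. On fixed balls,

$$\|G^r-Q^\circ_0\|_{C^2}\le C\big(|r|^\gamma+|\delta/r|\big)\quad(|\delta|\le|r|\ll1),\qquad\|G^\delta-Q_1\|_{C^2}\to0.\tag{15}$$

The second limit is unchanged if we undo the linear change of variable, so Lemma 4 applies to settling times in the original norm. Part (c) now follows from Lemma 4(c).

*Proof of (a).* Suppose that $B_\infty$ has positive measure. Choose a density point $t^\circ$ of $B_\infty$ at which the method is defined and $R'(t^\circ)\ne0$. Then $R(t^\circ)$ is also a density point. For all small $\beta$, the function $\Phi(\cdot,\beta,1)$ maps a small neighborhood of $t^\circ$ diffeomorphically onto a set containing a fixed neighborhood of $R(t^\circ)$.

Fix a large $s>0$. By (H₄), with positive probability, the orbit of $(1,0)+s\xi$ for $Q_1$ is defined forever and has infinite settling time. Take $x_*=(\delta,0)$ and $\rho=s\delta$, with $\delta\downarrow0$. On this event the settling time tends to infinity, by Lemma 4(a). The bound in (13) stays bounded, so the method is not reliable.

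*Necessity in (b).* The pivots are nonzero near $(1,0,0)$. By homogeneity,

$$\Phi(t,\beta,\lambda)=mt+O(1/t)\qquad(t\to\infty)\tag{16}$$

for every fixed $\beta,\lambda$. Thus $\Phi(\cdot,\beta,\lambda)$ is nonconstant, and the step is defined for all but finitely many $t$. By (H₄), $\Phi_0=\Phi(\xi_t,b(\xi_v),0)$ has an absolutely continuous law. For $s\ne0$, so does the first coordinate $\tau_1$ of $\mathscr M_{Q_1}((1,0)+s\xi)$.

If $|m|>1$, then $\infty$ is attracting for $R$, and the test fails. Suppose that $|m|=1$ and that (13) holds with $\kappa=1/2$. Take $\rho=s\delta$ as above. By Lemma 4(a) and Fatou's lemma,

$$T(Q_1,(1,0)+s\xi)\le D'\log s$$

with probability at least $1/2$, for all large $s$. However, $|\tau_1|\ge\sqrt s$ with probability tending to one. By (16), the next $O(\log s)$ iterates then have modulus $(1+o(1))|\tau_1|$, so their errors are not halved. This is a contradiction.

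*Sufficiency in (b).* Consider any sequence with $x_*\to0$ and $\rho\to0$. We find a subsequence along which, almost surely, $T$ minus the fraction in (14) is eventually bounded above. This suffices. Indeed, if (14) failed for some $\kappa$, there would be a sequence whose $j$th difference exceeds $j$ with probability at least $\kappa$.

Suppose first that $\rho/\delta\to s\in\mathbb K$ along a subsequence. At scale $\delta$, the starting point tends to $(1,0)+s\xi$. If $s=0$, this is a zero of $Q_1$. If $s\ne0$, then $\tau_1\notin B_\infty$ almost surely. In both cases Lemma 4(b) applies.

It remains to treat $\rho/|\delta|\to\infty$. Choose integers $k$ with $|m|<|m^k\rho/\delta|\le1$, and pass to a subsequence with $m^k\rho/\delta\to s\ne0$. The fraction in (14) equals $k+O(1)$. Fix $\xi$ for which $\Phi_0$ is defined and nonzero. Write the iterates as $h_n=(t_n,t_n\nu_n)$, and put $\eta_n=|t_n|^\gamma+|\delta/t_n|$.

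By (15) with $r=\rho$ and Lemmas 1 and 3,

$$t_1=\rho(\Phi_0+o(1)),\qquad\nu_1\to0.$$

Next use (15) with $r=t_n$, and apply the same lemmas at the point $(1,\nu_n)$. Whenever $\|\nu_n\|$ and $\eta_n$ are below a fixed constant, we obtain

$$t_{n+1}=mt_n\big(1+O(\|\nu_n\|+\eta_n)\big),\qquad\|\nu_{n+1}\|\le C\eta_n.\tag{17}$$

The second estimate has no term in $\nu_n$, because the second component of (5) is zero.

Fix a large constant $\Lambda$. By induction, sufficiently far along the sequence, $|t_{n+1}/t_n|$ lies between $|m|/2$ and $(1+|m|)/2$ for as long as $|t_n|\ge\Lambda|\delta|$. The errors in (17) are then bounded by two geometric series. Hence

$$t_n=m^{n-1}t_1\exp\big(o(1)+O(|\delta/t_n|)\big)\tag{18}$$

up to and including the first $n$ with $|t_n|<\Lambda|\delta|$.

For every fixed, sufficiently large $l$, the index $k+1-l$ eventually precedes that time. The points $h_{k+1-l}/\delta$ are bounded, and by homogeneity the pivots for $Q_1$ are bounded away from zero there. Applying Lemmas 1 and 3 to the preceding iterate shows that their $V$-components tend to zero. Along any diagonal subsequence on which their first components converge for every large $l$, the limits $\omega_l$ satisfy

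$$\omega_l=R(\omega_{l+1}),\qquad m^l\omega_l\to s\Phi_0\quad(l\to\infty).\tag{19}$$

Since $0<|m|<1$, Koenigs' theorem [15] gives a conformal map $\chi$ near $\infty$ with $\chi\circ R=m\chi$ and $\chi(t)/t\to1$. It is real when $R$ is real. By (19),

$$\chi(\omega_l)=\lim_{i\to\infty}m^i\chi(\omega_{l+i})=m^{-l}s\Phi_0.$$

The limits are therefore unique, and

$$h_{k+1-l}/\delta\to\big(\chi^{-1}(m^{-l}s\Phi_0),\ 0\big).$$

The law of $\Phi_0$ is absolutely continuous, and $B_\infty$ is null. So, almost surely, the first coordinate of this limit lies outside $B_\infty$ for every large $l$. Lemma 4(b) gives $T\le k+O(1)$, as required. ∎

## 3. Dynamical Analysis of the Family (2)

Let $\alpha\in\mathbb K$. By [2, Equation (35)], the coordinate $\zeta=(t-1)/(t+1)$ conjugates $R$ to

$$\mathscr Y_\alpha(\zeta)=\zeta^5\,\frac{(1+\zeta)^3+\alpha}{(1+\zeta)^3+\alpha\zeta^3}.$$

Put $w=\zeta+1/\zeta$ and $W=w+2$. Logarithmic differentiation gives

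$$\frac{\zeta\,\mathscr Y_\alpha'(\zeta)}{\mathscr Y_\alpha(\zeta)}=5-\frac{3\alpha(wW+\alpha)}{W^3+\alpha W^2(w-1)+\alpha^2}.\tag{20}$$

### 3.1. Fixed Points and Reliability

**Corollary 1.** *Method (2) is reliable at every fold if and only if it passes the quadratic test, $|\alpha+24|>8$, and $\alpha\ne-8$.*

**Proof.** For $F(t)=t^2$, the substeps are $t/2$ and $(\alpha+8)t/24$. Thus, for $\alpha\ne-20$,

$$m=\frac{\alpha+8}{2\alpha+40}.$$

This is the reciprocal of the multiplier of $\zeta=1$ found in [2, Theorem 2], and $|m|<1$ exactly when $|\alpha+24|>8$. Theorem 2(b) settles all $\alpha\notin\{-20,-8\}$. For $\alpha=-20$, the point $\zeta=1$ is superattracting, so the test fails and Theorem 2(a) applies.

For $\alpha=-8$, take $F(t)=t^2$ on $\mathscr D=S(0,1)$ and $x_*=\delta=\rho^2$. Here $R(t)=O(1/t)$ at infinity, so $x_1=O(\rho^3)$ for each fixed $\xi\ne0$. Either $x_1=0$ and the next step is undefined, or $z_1\sim\delta^4/x_1^3$. In the latter case $|z_1|\ge c/\rho$, so $z_1\notin\mathscr D$ for small $\rho$. The method is not reliable at this fold. ∎

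The remaining strange fixed points, whose stability is examined graphically in [2], satisfy $\alpha=-w(w+2)^2$. For $w\ne-1,-2$, substitution in (20) gives their multiplier:

$$\mathscr Y'_\alpha(\zeta)=5-\frac{3w^2}{w+1}.$$

The value $w=5/2$ gives $\alpha=-405/8$, the points $t=\pm3$ from the introduction, and the multiplier $-5/14$. By Theorem 2(c), this member has attracting false solutions near every fold.

### 3.2. Critical Points and a Comparison of Stable Members

**Theorem 3.** *For $\alpha=-1,0,1$, method (2) passes the quadratic test over both fields, and is reliable at every fold. Over $\mathbb C$, there are $c,C>0$ such that, for all $N$,*

$$\mathscr A_N\le C\,5^{-N}\quad(\alpha=0),\qquad\mathscr A_N\ge c\,4^{-N}\quad(\alpha=\pm1).\tag{21}$$

**Proof.** We first show that every critical orbit tends to $0$ or $\infty$. This is clear for $\mathscr Y_0=\zeta^5$. The other two maps commute with $\zeta\mapsto1/\zeta$ and with complex conjugation, so it will suffice to follow one free critical point of each.

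We have $\mathscr Y_1=\zeta^5(\zeta+2)/(2\zeta+1)$. Its free critical points are $(-11\pm\sqrt{21})/10$. The one in the unit disk has image $0.521\ldots$. On $(0,1)$ we have $0<\mathscr Y_1(\zeta)\le\zeta^4$, so its orbit tends to $0$.

We have $\mathscr Y_{-1}=\zeta^6(\zeta^2+3\zeta+3)/(3\zeta^2+3\zeta+1)$. Its four free critical points satisfy $w=(-11\pm i\sqrt3)/6$. To three decimals, one of them is $-0.652+0.356i$, its image is $0.511-0.547i$, and its second image has modulus $0.215$. On $|\zeta|\le1/4$,

$$|\mathscr Y_{-1}(\zeta)|\le61|\zeta|^6\le|\zeta|/2.$$

So this orbit also tends to $0$.

The three maps are therefore hyperbolic. Their Fatou sets consist of the two basins, and their Julia sets $J$ have area zero [16, Chapter V]. The intersection of $J$ with the real projective line contains no interval, since expansion would stretch such an interval over the whole line, including the roots. Pulling back gaps with bounded distortion shows that this intersection has no density point, and so has length zero. The test is passed over both fields, and Corollary 1 gives reliability.

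For $\alpha=0$, Lemma 2 shows that, apart from a countable set, $B_N$ lies in an annulus $|\log|\zeta||\le C5^{-N}$. This proves the first bound in (21).

For $\alpha=\pm1$, the unit circle is invariant. By hyperbolicity and the argument principle, $\mathscr Y_\alpha$ is an expanding covering of it of degree four. Choose a small disk $\Delta$, centered on the circle, whose double avoids the postcritical set. By Lemma 4(a), we may arrange that $\Delta\subseteq B_0$. Then $\mathscr Y_\alpha^{-N}(\Delta)\subseteq B_N$.

Divide the circle into $4^N$ arcs $I$, each mapped once around it by $\mathscr Y_\alpha^N$. By bounded distortion and Koebe's theorem, the corresponding components of $\mathscr Y_\alpha^{-N}(\Delta)$ are disjoint and have areas at least $c|I|^2$. For large $N$, the arcs in the left half-plane have total length at least $1$, and the weight $|1-\zeta|^2/(16|\zeta|^3)$ is bounded below on their components. The Cauchy–Schwarz inequality gives $\mathscr A_N\ge c\sum|I|^2\ge c4^{-N}$. The finitely many remaining $N$ are covered by $\mathscr A_N>0$. ∎

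Combining Theorems 1 and 3 gives the following comparison.

**Corollary 2.** *There is an absolute constant $C$ such that, for every complex problem satisfying (H₁)–(H₃) with $\Gamma>0$, and every $N$,*

$$\lim_{\varepsilon\to0^+}\frac{\mathbb P(T_\varepsilon>N\text{ for }\alpha=0)}{\mathbb P(T_\varepsilon>N\text{ for }\alpha=\pm1)}\le C\left(\frac45\right)^N.$$

*The value of the limit does not depend on the problem.*

## 4. Examples

**Example 1.** Consider the operator of [2, Example 2] on the unit ball of real $C[0,1]$:

$$F(x)(s)=x(s)-5\int_0^1su\,x(u)^3\,du.$$

Put $e(s)=s$, $\hat x=e/\sqrt3$ and $\varphi(h)=5\int_0^1u^3h(u)\,du$. Then

$$F'(\hat x)h=h-\varphi(h)e,\qquad\varphi(e)=1,\qquad F''(\hat x)(e,e)=-2\sqrt3\,e.$$

So $\hat x$ is a fold. The equation $F(x)=(c-c^3)e$ has the solution $x_*=ce$, and no convergence ball for (2) around it has radius greater than $|c-1/\sqrt3|$.

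Let $\xi$ be a Brownian path plus an independent standard Gaussian multiple of $e$, so that (H₄) holds. For $\alpha=-1,0,1$, Theorem 3 gives a single $r>0$ with the following property. Whenever $\rho<r$ and $0<|c-1/\sqrt3|<r$, method (2) converges from $x_*+\rho\xi$ with probability at least $0.99$. For $\alpha=-405/8$, each of these equations with $c$ sufficiently near $1/\sqrt3$ has an attracting false solution.

**Example 2.** The positive part of Theorem 2 does not extend to perturbations of a triple root. We use McMullen's classification [17, Theorem 1.1]. It concerns rational iterations that depend rationally on a complex cubic $p$ and converge to a root for an open dense set of pairs $(p,t)$. Every such iteration has the form $M_p\circ R_0\circ M_p^{-1}$. Here $M_p$ is a Möbius map carrying the cube roots of unity to the roots of $p$, and $R_0$ is a fixed rational map commuting with their Möbius permutations.

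Suppose that a multipoint method converges almost everywhere for every cubic with simple roots. Then the classification applies. Let generic cubics tend to $q$, so that their third root tends to $\infty$. By Lemma 1, $R$ commutes with the Möbius permutations of $\{1,-1,\infty\}$. Thus $\infty$ is superattracting, and the quadratic test fails.

Consequently, every method that passes the test over $\mathbb C$ fails on a set of positive area for some cubic $p$ with simple roots. The polynomials $\delta^3p(t/\delta)$ tend to a multiple of $t^3$. Start at one of their roots plus $s\delta\xi$, with $s$ large and fixed and $\xi$ uniform on the unit disk. By affine invariance, the probability of failure is a positive constant independent of $\delta$, although the starting error tends to zero.
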